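# Worst-Case Guarantees for the EMSR-b Heuristic under Poisson and Compound Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

EMSR-b is the standard industrial heuristic for allocating the seats of a flight among fare classes, and a usual benchmark for approximate dynamic programming in revenue management. Its reputation rests on simulation. We prove worst-case guarantees for it on a single leg with $C$ seats, independent class demands, fixed nested booking limits, and no cancellations. Under Poisson demand, EMSR-b earns at least the fraction $1-5/\sqrt C$ of the expected revenue of a clairvoyant seller, for any number of classes, any fares, and any order of arrival. The order $1/\sqrt C$ cannot be improved, even against the best booking limits. The same rate holds for compound Poisson demand if the classes share a group-size distribution with a finite sixth moment; the constant then depends only on that distribution. For Poisson demand we also find the exact competitive ratio over all capacities, which is $0.4814\ldots$. Some assumption on demand is necessary: with arbitrary independent demands, the fraction earned can approach $1/C$.

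**Keywords:** airline revenue management, EMSR-b, booking limits, prophet inequalities, approximate dynamic programming.

## 1 Introduction

An airline selling one flight at several fares must decide how many seats to withhold from low-fare customers. Littlewood [2] solved this problem for two fares. For more fares, Belobaba proposed the expected marginal seat revenue heuristics EMSR-a [3] and EMSR-b [4]. EMSR-b pools all the classes above a given one, assigns the pool its demand-weighted average fare, and applies Littlewood's rule. Optimal limits can be computed when low fares arrive first [5, 6], but EMSR-b has remained in wide use, and simulations often put it within half a percent of the optimum [7].

Learning algorithms for this problem are therefore judged by their gain over EMSR-b. Kulkarni, Gosavi, Murray and Grantham [1] evaluate their adaptive critic in this way. Their experiments raise a question that experiments cannot settle: *how much can any algorithm gain over EMSR-b?* Robinson [6] showed that EMSR-a can be arbitrarily poor for general demand distributions. To our knowledge, no worst-case guarantee was known for EMSR-b, even under Poisson demand.

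Guarantees are known for policies designed to have them. Ball and Queyranne [8] give distribution-free booking limits whose competitive ratio depends on the fares. For known distributions, the relevant results are the prophet inequalities. With one seat, the best possible fraction of the clairvoyant revenue is $1/2$ [10]. With $C$ seats, Alaei [11] obtains $1-1/\sqrt{C+3}$, which Jiang, Ma and Zhang [12] sharpen. A single price threshold gives only $1-\Theta(\sqrt{\log C/C})$ in the worst case; see [13]. The closest result to ours is that of Azar, Kleinberg and Weinberg [14], who obtain $1-O(1/\sqrt C)$ in every arrival order with specially chosen seat-by-seat thresholds. None of these results covers EMSR-b.

We show that under Poisson demand, and under compound Poisson demand with a common group-size distribution having six moments, the unmodified heuristic attains the rate $1-O(1/\sqrt C)$. The bound is uniform over the fares, the mean demands, and the number of classes. We also determine the exact competitive ratio under Poisson demand. The difficulty is that EMSR-b makes a new pooling error at every class, and the number of classes is unrestricted. Concentration of demand does not control these errors: we give demands less variable than Poisson for which EMSR-b loses nearly half the revenue at any capacity $C\ge2$. Our model has no cancellations, and the limits are computed once, from the exact demand distributions.

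Section 2 defines the model. Section 3 bounds the accumulated pooling error, and Section 4 derives the guarantees. Section 5 shows their limits, and Section 6 concludes.

## 2 Seat Allocation and EMSR-b

### 2.1 Notation

We number the classes from the highest fare down, which reverses the convention of [1].

- $C$: the capacity, a positive integer
- $f_1>\dots>f_n>0$: the fares, with $f_{n+1}=0$
- $Y_1,\dots,Y_n$: independent nonnegative integer demands, with means $\mu_j>0$
- $S_j=Y_1+\dots+Y_j$ and $t_j=\mathsf E S_j$: the pooled demand and its mean
- $R_j=\sum_{i\le j}f_i\mu_i$ and $\bar f_j=R_j/t_j$: the pooled value and the average fare
- $q_j=f_{j+1}/\bar f_j$: the critical ratio

Empty sums are zero, and $\|X\|_p=(\mathsf E|X|^p)^{1/p}$.

### 2.2 EMSR-b

**Definition 1** *The EMSR-b protection levels are $y_0=0$ and*
$$y_j=\min\{y\in\{0,1,\dots\}:\Pr(S_j>y)\le q_j\},\qquad 1\le j<n. \tag{1}$$
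*A request for a seat is accepted if, after acceptance, classes $j,\dots,n$ together hold at most $(C-y_{j-1})^+$ seats for every $j$.*

This is the textbook rule with standard nesting [7]. A group is treated as several single-seat requests, so it may be served in part.

Let $W$ be the expected revenue of EMSR-b when requests arrive in increasing order of fare. The next lemma is known for nested booking limits (see [8, 9]). It makes every lower bound on $W$ valid in every arrival order, including orders that depend on the realized demands.

**Lemma 1** *For each realization of the demands, revenue is smallest when requests arrive in increasing order of fare.*

**Proof** The nested limits define a laminar matroid on the requests. In any order, the accepted requests form a basis. In increasing order of fare, the greedy algorithm selects a basis of minimum weight. ∎

### 2.3 Benchmarks

Let $H$ be the expected revenue of a clairvoyant who serves the $C$ highest-paying requests. Put $f(t)=f_{j+1}$ on $[t_j,t_{j+1})$ and $f(t)=0$ for $t\ge t_n$. Let $R(t)=\int_0^t f(s)\,ds$, and define the fluid bound $L=R(C)$.

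The clairvoyant's expected sales are at most $\mu_j$ in class $j$ and at most $C$ in total. Hence, for every $\tau\ge0$,
$$H\le L\le \tau C+\sum_j\mu_j(f_j-\tau)^+. \tag{2}$$

## 3 The Pooling Error

EMSR-b acts as if each lost request from the top $j$ classes cost $\bar f_j$. The true cost is different, because those classes arrive in order and face limits of their own. We bound the difference by a random variable and follow its norm from one class to the next.

The reason this works is the identity
$$\bar f_{j+1}/\bar f_j=\theta+(1-\theta)q_j,\qquad \theta=t_j/t_{j+1}.$$
For the demands we consider, the right side is also a bound on how much the squared norm of a function of $S_j$ survives two operations: restriction to an event of probability $q_j$, and conditioning on $S_{j+1}$. This reflects the theorem of Dembo, Kagan and Shepp [15] on the maximal correlation of partial sums. We need a strict improvement of that bound, which Subsection 3.3 supplies.

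### 3.1 Demand model

**Assumption A1:** Each $Y_j$ is Poisson.

**Assumption A2:** Each $Y_j$ is compound Poisson. The group sizes are positive integers, have the same distribution in all classes, and have a finite sixth moment.

Assumption A2 includes A1. It also includes negative binomial demands with a common variance-to-mean ratio. We assume A2 throughout Sections 3 and 4.

We may write $S_j=S(t_j)$, where $S(\cdot)$ is a compound Poisson process with jumps of size $z$ at rate $\nu_z$, and $\sum_z z\nu_z=1$. Let $Z$ be independent of this process, with $\Pr(Z=z)=z\nu_z$, and put $v=\mathsf EZ$. Then
$$\operatorname{Var}S(t)=vt,\qquad \mathsf E[S(t)g(S(t))]=t\,\mathsf E g(S(t)+Z). \tag{3}$$
Under A1, $Z=v=1$.

Write $G(t,x)=\Pr(S(t)\ge x)$ and $k_x(t)=G(t,x)/t$. Call seat $x\ge1$ *closed at $t$* if $R(t)k_x(t)>f(t)$, and *open* otherwise. By (1), seat $x$ is closed at $t_j$ exactly when $x\le y_j$.

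**Lemma 2** *We have $k_x'+k_x^2\ge0$. A closed seat stays closed as $t$ increases. In particular, $y_0\le y_1\le\dots\le y_{n-1}$.*

**Proof** The Poisson Poincaré inequality [16] states that
$$\operatorname{Var}g(S(t))\le t\sum_z\nu_z\,\mathsf E\big(g(S(t)+z)-g(S(t))\big)^2.$$
For $g=1_{[x,\infty)}$ it gives $G(1-G)\le t\,\partial_tG$, which is the first claim. Thus $1/k_x(t)-t$ is nonincreasing, while $R(t)/f(t)-t$ is nondecreasing. The seat is closed when the second quantity exceeds the first. ∎

### 3.2 Corrections

Let $V_j(x)$ be the expected revenue that EMSR-b collects from classes $j,\dots,1$, arriving in that order, when $x$ seats remain. Thus $W=V_n(C)$. Put $F_j=R_j-V_j$, and for every integer $x$ define
$$\tilde F_j(x)=F_j(\max(x,y_j))+f_{j+1}(y_j-x)^+.$$
By Lemma 2, class $j+1$ is served until only $y_j$ seats remain. Therefore
$$F_{j+1}(x)=\mathsf E\tilde F_j(x-Y_{j+1}),\qquad x\ge y_j. \tag{4}$$

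**Definition 2** *A nonnegative function $\varphi$ of $S_j$ is a correction at stage $j$ if*
$$F_j(x)\le\bar f_j\,\mathsf E(S_j-x)^++\mathsf E[\varphi;\,S_j>x]\qquad\text{for all integers }x\ge y_{j-1}.$$

Zero is a correction at stage 1.

For $1\le j<n$, use an independent coin to choose an event $D_j$ of probability $q_j$ with $\{S_j>y_j\}\subseteq D_j\subseteq\{S_j\ge y_j\}$. Put
$$\Gamma_j(x)=\bar f_j\operatorname{Cov}\big((S_j-x)^+,1_{D_j}\big).$$
The differences $\Gamma_j(x-1)-\Gamma_j(x)=\bar f_j\operatorname{Cov}(1_{\{S_j\ge x\}},1_{D_j})$ are nonnegative and vanish for $x\le0$. With the Cauchy–Schwarz inequality, this gives
$$0\le\Gamma_j(x)\le\Gamma_j(0)\le\bar f_j\sqrt{vt_jq_j(1-q_j)}. \tag{5}$$

**Lemma 3** *Let $\varphi$ be a correction at stage $j<n$, and put $\xi=\varphi1_{\{S_j>y_j\}}$. For every integer $x$,*
$$\tilde F_j(x)\le f_{j+1}\mathsf E(S_j-x)^++\Gamma_j(x)+\mathsf E[\xi;\,S_j>x]. \tag{6}$$
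*Suppose that $\psi\ge0$ depends only on $S_j$ and the coin, and that*
$$\Gamma_j(x)\le\mathsf E[\psi;\,S_j>x]\qquad\text{for all integers }x. \tag{7}$$
*Then $\mathsf E[\xi+(1-\theta)\psi\mid S_{j+1}]$ is a correction at stage $j+1$, where $\theta=t_j/t_{j+1}$.*

**Proof** The choice of $D_j$ gives
$$\bar f_j\mathsf E(S_j-\max(x,y_j))^++f_{j+1}(y_j-x)^+=\bar f_j\mathsf E[(S_j-x)^+;D_j].$$
The right side equals $f_{j+1}\mathsf E(S_j-x)^++\Gamma_j(x)$, which proves (6). It is also at most $\bar f_j\mathsf E(S_j-x)^+$, so
$$\theta\,\Gamma_j(x)\le\theta(\bar f_j-f_{j+1})\mathsf E(S_j-x)^+=(\bar f_{j+1}-f_{j+1})\mathsf E(S_j-x)^+.$$
Combining this with (6) and (7),
$$\tilde F_j(x)\le\bar f_{j+1}\mathsf E(S_j-x)^++\mathsf E[\xi+(1-\theta)\psi;\,S_j>x].$$
Now apply (4). ∎

When $t_j$ is small, we use a direct bound instead.

**Lemma 4** *The function $\bar f_jS_j^2$ is a correction at stage $j$. Under A1, if $t_j\le1$, so is $\bar f_jS_j$.*

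**Proof** Put $h_0=0$ and, using (3),
$$h_j(x)=\bar f_j\mathsf E[S_j(S_j-x)^+]=R_j\mathsf E(S_j+Z-x)^+.$$
We show by induction that $F_j(x)\le h_j(x)$ for $x\ge y_{j-1}$, starting from $F_0=0$.

For $1\le x\le y_j$, we have $h_j(x-1)-h_j(x)\ge\bar f_jG(t_j,x)>f_{j+1}$. Hence $\tilde F_j(x)\le h_j(x)+f_{j+1}(-x)^+$ for all integers $x$. By (4), for $x\ge y_j$,
$$F_{j+1}(x)\le R_j\mathsf E(S_{j+1}+Z-x)^++f_{j+1}\mathsf E(Y_{j+1}-x)^+.$$
The induction is completed by
$$\mathsf E(Y_{j+1}-x)^+\le\mathsf E[Y_{j+1}(Y_{j+1}-x)^+]\le\mu_{j+1}\mathsf E(S_{j+1}+Z-x)^+.$$

The first claim follows. Under A1, $h_j(x)=R_j\mathsf E(S_j-x)^++\bar f_j\mathsf E[S_j;S_j>x]$, and $R_j\le\bar f_j$ when $t_j\le1$. ∎

### 3.3 Size of the corrections

We measure corrections against $\omega_j=\bar f_j\sqrt{t_j}$. In the next two proofs we fix $j<n$, drop the subscript $j$, and write
$$\epsilon=1-\theta,\qquad r=q\epsilon/\theta,\qquad PX=\mathsf E[X\mid S_{j+1}].$$
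Since $R_{j+1}=(1+r)R_j$, the scale changes by the factor
$$\lambda:=\omega_{j+1}/\omega_j=\sqrt\theta\,(1+r).$$

**Lemma 5** *Under A1, every stage $j$ has a correction with $\|\varphi\|_2\le\sqrt2\,e\,\omega_j$.*

**Proof** *Step 1: the operator $P$.* Let $p_t$ be the Poisson mass function with mean $t$, and put $\nabla g(x)=g(x-1)-g(x)$. The Charlier polynomials $\sqrt{t^i/i!}\,(\nabla^ip_t)/p_t$ form an orthonormal basis of $L^2(p_t)$. The first two are $1$ and $(x-t)/\sqrt t$.

Convolution commutes with $\nabla$. Hence $P$ maps the $i$th polynomial for $t_j$ to $\theta^{i/2}$ times the $i$th polynomial for $t_{j+1}$. If a function $X$ of $S$ has coefficients $\hat X_i$, then
$$\|PX\|_2^2=\sum_i\theta^i\hat X_i^2\le\theta\|X\|_2^2+\epsilon(\mathsf EX)^2. \tag{8}$$

*Step 2: the old error contracts.* Let $\xi=\varphi1_{\{S>y\}}$ and $m=\mathsf E[(S-t)^2;S\le y]/t$. By Cauchy–Schwarz, $\hat\xi_0^2\le q\|\xi\|_2^2$ and $\hat\xi_1^2\le(1-m)\|\xi\|_2^2$. Since $1/(1+r)\le1-q\epsilon$, (8) gives
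$$\|P\xi\|_2^2\le\theta(1+r)\|\xi\|_2^2\le(1-q\epsilon)\lambda^2\|\xi\|_2^2. \tag{9}$$
Keeping one more coefficient,
$$\|P\xi\|_2^2\le\theta^2\|\xi\|_2^2+(1-\theta^2)\hat\xi_0^2+\theta\epsilon\hat\xi_1^2\le\theta\,[1-m\epsilon+(1+\theta)r]\,\|\xi\|_2^2. \tag{10}$$

We claim that $\max(q,m)\ge1/e$ when $t>1$. By (3), $m=\Pr(S<y)+(t-y)p_t(y)$. If $t\ge y+1$, then $m\ge\Pr(S\le y)\ge1-q$, which suffices. Otherwise $y\ge1$, and
$$\partial_tm=p_t(y)(t-y)(y+1-t)/t.$$
On $(0,y+1)$, the minimum of $m$ is therefore $\Pr(S(y)<y)$. This is at least $1/e$, by letting $s\uparrow y$ in Teicher's inequality $\Pr(S(s)\le s)>1/e$ [17].

Use (9) if $q\ge1/e$. If $m\ge1/e$, use (10) and $1+\theta\le2(1-\epsilon/e)$. In both cases $\|P\xi\|_2^2\le(1-\epsilon/e)\lambda^2\|\xi\|_2^2$, so
$$\|P\xi\|_2\le\Big(1-\frac{\epsilon}{2e}\Big)\lambda\|\varphi\|_2\qquad(t>1). \tag{11}$$

*Step 3: the new error is bounded.* Take $\psi=\psi(S)$ with $\psi(x)=(\Gamma(x-1)-\Gamma(x))/p_t(x)$. This satisfies (7) with equality. It is a convex combination of $\psi^{(y)}$ and $\psi^{(y+1)}$, where
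$$\psi^{(i)}(x)=\bar f\operatorname{Cov}(1_{\{S\ge x\}},1_{\{S\ge i\}})/p_t(x).$$

We have $\psi^{(0)}=0$. For $i\ge1$, the function $\psi^{(i)}$ is largest at $x=i$, because $\Pr(S<x)/p_t(x)$ increases in $x$ and $\Pr(S\ge x)/p_t(x)$ decreases. Its mean is $\bar f\operatorname{Cov}(S,1_{\{S\ge i\}})=\bar f\,i\,p_t(i)$. Multiplying the maximum by the mean,
$$\|\psi^{(i)}\|_2^2\le\bar f^2\,i\,G(t,i)(1-G(t,i))\le\omega^2G(t,i-1)(1-G(t,i)).$$
The last two factors sum to $1+p_t(i-1)$. For $t>1$ this sum is at most $1+1/e$, so their product is below $1/2$.

Thus $\|\psi\|_2\le\sigma\omega$, where $\sigma^2=1/2$ for $t>1$ and $\sigma^2=1$ otherwise. By (5), $(\mathsf E\psi)^2\le q\omega^2$. Now (8) yields
$$\|P\psi\|_2^2\le\theta\omega^2(\sigma^2+r)\le\sigma^2\omega_{j+1}^2. \tag{12}$$

*Step 4: induction.* The claim holds at stage 1. If $t_j\le1$, take $\varphi=\bar fS$ from Lemma 4, which has norm at most $\sqrt2\,\omega$. Lemma 3, (9) and (12) give a correction at stage $j+1$ of norm at most $(\sqrt2+1)\omega_{j+1}$. If $t_j>1$, the induction hypothesis, (11) and (12) give one of norm at most
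$$\Big[\Big(1-\frac\epsilon{2e}\Big)\sqrt2\,e+\frac\epsilon{\sqrt2}\Big]\omega_{j+1}=\sqrt2\,e\,\omega_{j+1}.\qquad∎$$

For general group sizes we have no such polynomial basis. We obtain the strict contraction in $L^3$ instead.

**Lemma 6** *Under A2, every stage $j$ has a correction with $\|\varphi\|_2\le\eta\,\omega_j$, where $\eta$ depends only on the group-size distribution.*

**Proof** *Step 1: an entropy inequality.* For bounded $X\ge0$, put $\operatorname{Ent}X=\mathsf EX^{3/2}-(\mathsf EX)^{3/2}$. Suppose that $X$ is a function of independent variables and $\mathsf E^{(i)}$ integrates out the $i$th. The subadditivity theorem of Latała and Oleszkiewicz [18] states that
$$\operatorname{Ent}X\le\sum_i\big(\operatorname{Ent}X-\operatorname{Ent}\mathsf E^{(i)}X\big).$$
For a symmetric function of $N$ i.i.d. variables, integrating out one variable therefore multiplies the entropy by at most $(N-1)/N$.

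Let $X$ be a bounded nonnegative function of $S_{j+1}$, and put $M=\mathsf E[X\mid S_j]$. Split $S_{j+1}$ into $N$ i.i.d. increments and integrate out all but the first $\lceil\theta N\rceil$. Jensen's inequality and the limit $N\to\infty$ give $\operatorname{Ent}M\le\theta\operatorname{Ent}X$. Equivalently,
$$\mathsf EM^{3/2}\le\theta\,\mathsf EX^{3/2}+\epsilon(\mathsf EM)^{3/2}. \tag{13}$$

*Step 2: contraction.* Put
$$u=\frac{q\epsilon^2}{1-\epsilon^2}=\frac{r\epsilon}{1+\epsilon},\qquad s=\sqrt{\frac u{1+u}}.$$
Let $w=s$ on $D$ and $w=1$ elsewhere. Then $\mathsf Ew^{-2}=\epsilon^{-2}$, so Hölder's inequality gives $\epsilon(\mathsf EM)^{3/2}\le\mathsf E[wM^{3/2}]$. By (13),
$$(1-s)\,\mathsf E[M^{3/2};D]\le\theta\,\mathsf EX^{3/2}.$$
Let $\zeta\ge0$ be a function of $S_j$ and the coin that vanishes off $D$. Since $\mathsf E[\zeta X]=\mathsf E[\zeta M;D]$, duality gives
$$\|P\zeta\|_3\le\big(\theta/(1-s)\big)^{2/3}\|\zeta\|_3.$$

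We bound $1/(1-s)$ in two ways. First, it equals $(1+s)(1+u)\le2(1+r)$. Second, put $\ell=\epsilon/5+3r/2$. Since $\ell^2-2r\ell\ge-r^2$,
$$(1+\epsilon)\ell^2-r\epsilon(1+2\ell)\ge\ell^2-r\epsilon-r^2=(\epsilon/5-r)^2+r^2/4\ge0.$$
Thus $u\le\ell^2/(1+2\ell)$, which means $1/(1-s)\le1+\ell\le\theta^{-1/5}(1+r)^{3/2}$. Together, the two bounds give
$$\|P\zeta\|_3\le\min\{2\theta^{1/6},\theta^{1/30}\}\,\lambda\,\|\zeta\|_3. \tag{14}$$

*Step 3: induction.* Take $\psi=\bar f(S-t)^+1_D$. This satisfies (7). For $x\ge t$, use $\Gamma(x)\le\bar f\,\mathsf E[(S-x)^+;D]$. For $x<t$, use $\Gamma(x)\le\Gamma(0)\le\mathsf E\psi$.

The cumulants of $S(t)$ are proportional to $t$. Hence there is a constant $b$, depending only on the group-size distribution, such that
$$\|S(t)-t\|_3\le b\sqrt t\ \ (t\ge1),\qquad \|S(t)^2\|_2\le b\,t^{1/2},\quad\|S(t)^2\|_3\le b\,t^{1/3}\ \ (t\le1).$$
At stages with $t_j\le1$, the correction $\bar fS^2$ has $L^2$ norm at most $b\omega$. We show that every other stage has a correction with $L^3$ norm at most $30b\omega$. Stage 1 is trivial. For later stages, apply Lemma 3 and (14) with $\zeta=\varphi1_{\{S>y\}}+\epsilon\psi$.

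If $t_j\le1<t_{j+1}$, then $\zeta\le2\bar fS^2$, so $\|\zeta\|_3\le2b\,\omega\,t_j^{-1/6}$. The first bound in (14) gives $\|P\zeta\|_3\le4b\,\omega_{j+1}$. If $t_j>1$, the second gives
$$\|P\zeta\|_3\le(1-\epsilon/30)(30b+\epsilon b)\,\omega_{j+1}\le30b\,\omega_{j+1}.$$
Thus $\eta=30b$ works. ∎

## 4 Performance Guarantees

We now state the main results. They hold for every capacity, number of classes, fare vector, and vector of mean demands. By Lemma 1 and (2), the lower bounds also hold in every arrival order and with $H$ in place of $L$.

**Theorem 1** *Under Assumption A1,*
$$W\ge\Big(1-\frac5{\sqrt C}\Big)L.$$
*Under Assumption A2, $W\ge(1-K/\sqrt C)L$, where $K$ depends only on the group-size distribution.*

**Theorem 2** *Let*
$$\gamma=\min_{T>0}\frac{e^T-2+(1+T)e^{-T}}{e^T-1+T}=0.4814\ldots$$
*Under Assumption A1, $W\ge\gamma L$, and $W\ge L/2$ if $C\ge2$. The infimum of $W/H$ over all Poisson instances equals $\gamma$.*

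Consequently, under A1 no policy gains more than $10/\sqrt C$ in relative terms over EMSR-b. To see this, use Theorem 1 for $C\ge100$ and Theorem 2 otherwise.

### 4.1 The marginal fare

Let $J$ be the largest index with $y_{J-1}<C$. Classes beyond $J$ are never served, so $W=V_J(C)$. Define
$$\tau=\min\{f_J,\ \bar f_JG(t_J,C)\},\qquad\beta=R_J/\tau-t_J,\qquad B=\tau(\beta+C).$$
Then $f_{J+1}<\tau\le f_J$ and $\beta\ge0$. By (2), $B\ge L$.

There are two cases.

- *Case I:* $\tau=\bar f_JG(t_J,C)$. Put $t^*=t_J$.
- *Case II:* $\tau=f_J<\bar f_JG(t_J,C)$. Then $J\ge2$. Put $t^*=t_{J-1}$.

In both cases $R(t^*)=\tau(\beta+t^*)$, and
$$G(t^*,C)\le\frac{t^*}{\beta+t^*},\qquad G(t_J,C)\ge\frac{t_J}{\beta+t_J}. \tag{15}$$
In Case II, the first inequality follows from $C>y_{J-1}$.

### 4.2 Proof of Theorem 1

Let $\eta$ be as in Lemma 6, with $\eta=\sqrt2\,e<3.85$ under A1. We have
$$B-W=F_J(C)-\tau\mathsf E(S_J-C)^++\tau\mathsf E(C-S_J)^+. \tag{16}$$
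Put $g=G(t_J,C)$. By Cauchy–Schwarz and (15),
$$\mathsf E(C-S_J)^++\frac{1-g}g\,\mathsf E(S_J-C)^+=\frac{\operatorname{Cov}(S_J,1_{\{S_J\ge C\}})}g\le\sqrt{v\beta}. \tag{17}$$

In Case I, the correction at stage $J$ gives
$$F_J(C)\le(\tau/g)\,\mathsf E(S_J-C)^++\eta\,\omega_J\sqrt g.$$
In Case II, (4), (5) and (6) at stage $J-1$ give
$$F_J(C)\le\tau\mathsf E(S_J-C)^++\tau\sqrt{v\beta}+\eta\,\omega_{J-1}\sqrt{q_{J-1}}.$$
In each display, the last term equals $\eta\sqrt{\tau R(t^*)}$. By (16) and (17), in both cases
$$\frac{B-W}B\le\frac{2\sqrt{v\beta}+\eta\sqrt{\beta+t^*}}{\beta+C}. \tag{18}$$

*Suppose $\beta\ge16v$.* If $t^*>C$, then (15) and Cantelli's inequality give
$$\frac\beta{\beta+t^*}\le\Pr(S(t^*)<C)\le\frac{vt^*}{vt^*+(t^*-C)^2}.$$
This forces $t^*-C\le t^*/4$. So $t^*\le4C/3$ in any event. We also have
$$2\sqrt\beta\le\frac{C/3+3\beta}{\sqrt C},\qquad\sqrt{\beta+4C/3}\le\frac{1.16\,C+0.44\,\beta}{\sqrt C}.$$
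Hence (18) is at most $(3\sqrt v+1.16\eta)/\sqrt C$. Under A1, its numerator is at most $(4.8C+4.7\beta)/\sqrt C$, so it is below $5/\sqrt C$.

*Suppose $\beta<16v$.* Each seat sold earns at least $\tau$. Thus $B-W\le\tau(\beta+\mathsf EX)$, where $X$ is the number of unsold seats. Put $\hat y_j=y_j$ for $j<J$, and $\hat y_J=C$. Class $j$ changes the inventory from $x$ to $\max(x-Y_j,y_{j-1})$, so
$$X=\max_{0\le j\le J}(\hat y_j-S_j).$$
For $1\le j\le J$, we have $\Pr(S_j\ge\hat y_j)\ge\tau/\bar f_j\ge t_j/(\beta+t_j)$. Cantelli's inequality gives $\hat y_j\le t_j+\sqrt{v\beta}$. Since also $\hat y_j\le C$,
$$X\le\sqrt{v\beta}+\sup_{0\le s\le C}(s-S(s)).$$
By Doob's inequality, the supremum has mean at most $2\sqrt{vC}$. Therefore
$$\frac{B-W}B\le\frac{20v+2\sqrt{vC}}C.$$

As $B\ge L$, this completes the proof under A2. Under A1, the last bound is at most $5/\sqrt C$ for $C\ge45$. For $C<45$, the claim follows from Theorem 2, whose proof does not use Theorem 1. ∎

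### 4.3 Proof of Theorem 2

Assume A1. Let $T_x$ be the time of the $x$th jump of $S(\cdot)$, and put
$$I_x(t)=\int_0^tk_x(s)\,ds=\mathsf E\ln^+(t/T_x).$$
Define $a_0=0$ and $a_x(t)=c_xe^{-I_x(t)}$, where $c_1=1$ and the other constants are in Table 1.

| $x$ | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| $c_x$ | 0.8 | 0.71 | 0.68 | 0.673 | 0.671 | 0.67 | 0.67 |
| $\rho_x$ | 0.45 | 0.456 | 0.535 | 0.589 | 0.628 | 0.658 | 0.67 |

Table 1: Constants satisfying $c_x\le\rho_x\big(1+\ln(c_{x-1}/\rho_x)\big)$.

**Lemma 7** *For all $x\ge1$ and $t>0$, $a_x(t)-a_{x-1}(t)\le k_x(t)$.*

**Proof** Put $h=k_xe^{I_x}$. For $x=1$, we have $h(0+)=1$, and $h$ is nondecreasing by Lemma 2. This proves that case.

For $x\ge2$, put
$$g=I_{x-1}-I_x=G(t,x-1)/(x-1). \tag{19}$$
The claim reads $c_x\le c_{x-1}e^{-g}+h$. For every real $g$, we have $ce^{-g}+\rho g\ge\rho(1+\ln(c/\rho))$. By Table 1, it suffices to prove $h\ge\rho_xg$.

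Let $x=2$ and $G=G(t,2)$. Differentiation gives $h'/g'=e^{I_2}(1-1/\Delta)$, where
$$\Delta=\frac{tp_t(1)}{G(1-G)}=\mathsf E[S(t)\mid S(t)\ge2]-\mathsf E[S(t)\mid S(t)\le1].$$
Moreover,
$$\mathsf E(S(t)-2)^+=t\sum_{i\ge2}\frac{i-1}{i+1}p_t(i)\ge tG/3.$$
So $\Delta\ge2+t/3-t/(1+t)\ge1.82$, and $h'\ge0.45g'$. Both functions vanish at zero, so $h\ge0.45g$.

Let $x\ge3$. Jensen's inequality gives $I_x(t)\ge\ln^+(t/x)$. Hence
$$\frac{(x-1)g}h\le\min(t,x)\,\frac{G(t,x-1)}{G(t,x)}.$$
For $t\le x$, the right side is $\mathsf E[S(t)\mid S(t)\ge x]$, which increases in $t$. For $t\ge x$, it is $x(1+p_t(x-1)/G(t,x))$, which decreases. At $t=x$ we have $G(x,x)\ge1/2$, since an integer Poisson mean is a median, and $p_x(x-1)\le(2\pi x)^{-1/2}$. Therefore $h/g\ge(x-1)/(x+0.8\sqrt x)\ge\rho_x$. ∎

**Proof of Theorem 2** *The case $C\ge2$.* Put $\Theta_x(t)=\max_{s\le t}R(s)a_x(s)$. We have $(Ra_x)'=(f-Rk_x)a_x$. By Lemma 2, $\Theta_x=Ra_x$ while seat $x$ is open, and $\Theta_x$ is constant afterwards.

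We show by induction on $j$ that $V_j(x)\ge\Theta_x(t_j)$ for all $x\ge0$. Both sides vanish for $j=0$. For $s\in[t_j,t_{j+1}]$, let $V(s,x)$ be $V_{j+1}(x)$ with the mean of class $j+1$ replaced by $s-t_j$. If $x\le y_j$, both $V(s,x)$ and $\Theta_x(s)$ are constant on this interval. If $x>y_j$, then
$$\partial_sV(s,x)=f_{j+1}+V(s,x-1)-V(s,x).$$
For these $x$ we claim that, almost everywhere,
$$\Theta_x'\le f_{j+1}+\Theta_{x-1}-\Theta_x.$$
While the seat is open, Lemma 7 gives $\Theta_x'\le f_{j+1}-Rk_x\le f_{j+1}+Ra_{x-1}-Ra_x$, which suffices. If it closes at $T\in[t_j,t_{j+1})$, then afterwards $\Theta_x'=0$ and
$$\Theta_x-\Theta_{x-1}\le R(T)\big(a_x(T)-a_{x-1}(T)\big)\le R(T)k_x(T)=f_{j+1}.$$
This proves the claim. Induction on $x$ and Gronwall's inequality now give $V(s,x)\ge\Theta_x(s)$.

It follows that $W\ge\Theta_C(t_n)\ge c_Ce^{-I_C(C)}L$. From (19) and $I_1(t)=\sum_{i\ge1}(-1)^{i+1}t^i/(i\cdot i!)$,
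$$I_2(2)<0.46,\qquad I_3(3)<0.34,\qquad I_4(4)<0.28.$$
The sample means $T_x/x$ decrease in convex order, and $u\mapsto\ln^+(1/u)$ is convex. Hence $I_x(x)$ is nonincreasing in $x$. Each of $0.8e^{-0.46}$, $0.71e^{-0.34}$ and $0.67e^{-0.28}$ exceeds $1/2$, so $W\ge L/2$.

*The case $C=1$.* By (15) and continuity, $G(T,1)=T/(\beta+T)$ for some $T\in[t^*,t_J]$. Equivalently, $\beta=T/(e^T-1)<1$.

The first request from classes $1,\dots,J$ takes the seat. Splitting its fare into $\tau$ and a surplus, as in [10],
$$W=\int_0^{t_J}f(s)e^{-(t_J-s)}ds\ge\tau\big(1-e^{-t_J}+\beta e^{-t_J}\big)\ge\tau\big(1-e^{-T}+\beta e^{-T}\big).$$
Dividing by $B=\tau(1+\beta)$ gives the expression minimized in the definition of $\gamma$.

*Sharpness.* Let $T\approx0.32$ be the minimizer, and put $\beta=T/(e^T-1)$. Take $C=1$, fares $(\beta/\delta,\,1,\,1-\delta')$, and means $(\delta,\,T,\,1/\delta)$.

Then $y_1=0$. As $\delta\to0$, we have $\bar f_2G(t_2,1)\to1$, so $y_2\ge1$ for small $\delta$. Hence $W\to1-e^{-T}+\beta e^{-T}$, while $\liminf H\ge1+\beta-\delta'$. Finally, let $\delta'\to0$. ∎

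## 5 Limits of the Guarantees

We now show that the rate in Theorem 1 is the true worst-case rate of EMSR-b, and that the demand assumption cannot be dropped. These comparisons need no clairvoyant. Let $W^*$ be the expected revenue of the best nested booking limits when low fares arrive first.

**Theorem 3** *Let $C\ge2$.*

*(a) Over Poisson instances, $\inf W/W^*\le1-(1+o(1))/\sqrt{2\pi C}$ as $C\to\infty$.*

*(b) Over three-class instances with $\operatorname{Var}Y_j\le\mathsf EY_j$ for all $j$, $\inf W/W^*\le1/2$.*

*(c) Over three-class instances with $Y_j\le C$ for all $j$, $\inf W/W^*\le1/C$.*

**Proof** In each example we fix $C$ and let $\delta\to0$.

(a) Give class 1 mean $\delta$ and fare $C/\delta$. Give classes $2,\dots,C$ mean 1 and class $C+1$ mean $1/\delta$, with distinct fares in $[1-\delta,1]$. Protecting one seat for class 1 earns $2C-1$ in the limit.

For $0\le i<C$, we have $q_{i+1}\to i/(C+i)<1/2$, whereas $\Pr(S_{i+1}\ge i)\ge1/2$. Hence $y_{i+1}\ge i$ for small $\delta$, and EMSR-b leaves at least $\max_{0\le i<C}(i-S_{i+1})$ seats unsold. By Kac's formula for the expected maximum of a random walk [19], the mean of this quantity tends to
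$$d_C=\sum_{i=1}^{C-1}\frac{\mathsf E(i-S(i))^+}i=\sum_{i=1}^{C-1}p_i(i)\sim\sqrt{2C/\pi}.$$
Class 1 contributes at most $C$ in expectation, and every other sale earns at most 1. Thus $\limsup W\le2C-d_C$.

(b) Let $Y_1$ be Bernoulli with mean $\delta$, and let $Y_2=1$ and $Y_3=C$. Take fares $(1/\delta,\,1-\delta,\,2\delta)$. Then $y_1=y_2=1$. Class 3 takes $C-1$ seats and class 2 is refused, so $W\to1$. Closing class 3 earns 2 in the limit.

(c) Let $Y_1=C$ with probability $\delta$ and $Y_1=0$ otherwise, and let $Y_2=1$ and $Y_3=C$. Take fares $(1/\delta,\,1+\delta,\,(C+1)\delta)$. Then $y_1=0$ and $y_2=1$. Classes 3 and 2 fill the plane, so $W\to1$. Serving only class 1 earns $C$. ∎

In (b) and (c), the pooled classes have very different kinds of randomness. The average fare then says little about who generates the upper tail of the pooled demand. A common group-size distribution excludes these examples.

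## 6 Conclusions

For Poisson demand on a single leg without cancellations, we have determined the worst-case behavior of EMSR-b. Its competitive ratio over all capacities is exactly $0.4814\ldots$. Its worst relative loss with $C$ seats is of order $1/\sqrt C$, whether it is measured against the clairvoyant or against the best booking limits. The upper bound extends to compound Poisson demand under Assumption A2, and it fails for general independent demand.

The constant 5 in Theorem 1 is not claimed to be sharp, and it is conservative for aircraft of ordinary size. The best asymptotic constant lies between $1/\sqrt{2\pi}$ and 5.

Our theorems do not bound the gains reported in [1], whose experiments include class-dependent cancellations and overbooking. They do show where gains can persist. If a learning algorithm keeps a fixed percentage advantage over EMSR-b as capacity grows, that advantage must come from something outside the independent Poisson model, such as cancellations, forecast error, or dependence among the classes.
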